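# Assortment Optimization and Pricing with Impatient Logit Customers and a General Outside Option: A Complexity Dichotomy and a Characterization of the Gumbel Distribution

Claude

*Autonomous unpublished manuscript*

In the multinomial logit model with impatient customers of Gao et al. (2021), a customer views assortments in stages and buys as soon as a product clears her minimum acceptable utility. This threshold is assumed to have the same Gumbel noise as the products. We ask which other distributions would do. We keep the product utilities independent and Gumbel with scale one, and let the threshold be an arbitrary independent random variable.

For each distribution and each bound on the number of stages, we prove a dichotomy: either a revenue-ordered sequence of assortments is optimal in every instance, or finding an optimal sequence is NP-hard. Let $f(x)$ be the probability that a set of total preference weight $x$ contains an acceptable product. When three or more stages are allowed, the first alternative holds exactly when $|f''|^{-1/3}$ is concave. The conditions for one, two and three stages are all different. For every distribution, revenue-ordered sequences obtain at least 77% of the optimal expected revenue, and we give the sharp constant.

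For joint pricing and assortment optimization with a common price sensitivity, the single-stage guarantee $\gamma^*\approx 0.878$ of Gao et al. persists whenever $(f')^{-1/2}$ is convex. Among thresholds with an integrable lower tail, only the Gumbel distributions with scale one retain both this guarantee and the optimality of revenue-ordered sequences. *Dated January 2027.*

## 1. Introduction

A customer who browses a retail website often stops at the first page that holds a satisfactory product. Gao et al. (2021) capture this behavior with the multinomial logit model with impatient customers. Each customer draws a minimum acceptable utility, called the utility of the outside option. She then views assortments one stage at a time, until a product clears this threshold or her patience runs out. Two results make the model attractive. With fixed revenues, it is optimal to present the products in decreasing order of revenue. When prices are also decisions, offering everything in the first stage obtains at least 87.8% of the optimal expected revenue.

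Both results assume that the threshold has the Gumbel distribution with exactly the same scale as the product utilities. Yet the threshold is an aspiration level in the sense of Simon (1955). Its spread measures how much customers differ in their standards, which need not equal the spread of their tastes for a product. We therefore ask for which distributions of the threshold the two results hold. We find that they extend in opposite directions. The first needs a dispersed threshold, the second survives for concentrated thresholds, and the original model is the only place where they meet.

### 1.1 Main Contributions

Throughout, the product utilities are Gumbel with scale one. These utilities, the threshold and the patience level are independent.

*A Complete Dichotomy*. For each $m$, we give a condition $\mathsf C_m$ on the distribution of the threshold. If it holds, then a revenue-ordered solution is optimal in every instance with at most $m$ stages. If it fails, then this property is lost and the problem is NP-hard under Turing reductions (Theorem 3.1). We make no regularity or computability assumption on the distribution, because our reduction never evaluates a choice probability.

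*Explicit Conditions*. The threshold enters the model through a single function $f$. Condition $\mathsf C_1$ says that $x/f(x)$ is concave. For all $m\ge3$, condition $\mathsf C_m$ says that $|f''|^{-1/3}$ is concave. There are distributions for which hardness first appears with two stages, and others for which it first appears with three, but none for which it first appears later (Theorem 3.4). Gumbel and logistic thresholds are on the tractable side exactly when their scale is at least one. Normal and bounded thresholds are always on the hard side (Proposition 3.5).

*A Distribution-Free Guarantee*. For all distributions of the threshold and the patience level, the best revenue-ordered solution obtains at least a fraction $0.770\ldots$ of the optimal expected revenue. This constant is sharp (Theorem 4.1).

*Pricing and a Characterization*. Let $\gamma^*\approx0.878$ be the sharp single-stage pricing guarantee in the original model, and suppose that the threshold has an integrable lower tail. The guarantee is at least $\gamma^*$ if $(f')^{-1/2}$ is convex. It is strictly below $\gamma^*$ if this function is concave and not affine (Theorem 5.1). Since $\mathsf C_2$ forces concavity, the two results of Gao et al. together characterize their model (Corollary 5.4).

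### 1.2 Literature Review

Our starting point is Gao et al. (2021), whose results we cite with the numbering of the October 2020 version. We reuse their dynamic program. We also reuse their idea of bounding the revenue under pricing by making customers fully patient and products divisible. Liu et al. (2020) and Feldman and Segev (2022) redraw a Gumbel outside option in every stage, which leads to an NP-hard problem. Gallego and Berbeglia (2021) observe that showing products one at a time in decreasing order of revenue attains the clairvoyant revenue when satisficing customers never run out of patience.

For a single stage, particular cases on both sides of our dichotomy are known. Gallego et al. (2004) and Talluri and van Ryzin (2004) prove the optimality of revenue-ordered assortments under the multinomial logit model. Rusmevichientong et al. (2014) extend it to certain mixtures, including a random shift that is common to all products. Wang (2022) shows NP-completeness when the utility of the outside option is deterministic. Davis et al. (2014) find a related transition in the nested logit model as the dissimilarity parameters cross one. Relaxing to fractional products and then using quasiconvexity, as we do in Section 3.1, is a familiar device in this literature. Berbeglia and Joret (2020) give tight instance-dependent guarantees for revenue-ordered assortments under regular choice models. We are not aware of an earlier necessary and sufficient condition on the distribution of the outside option, even for one stage.

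Our three-stage condition has appeared in matrix analysis. For a smooth function with $f''<0$, concavity of $|f''|^{-1/3}$ is equivalent to concavity of $f$ as a function of $2\times2$ Hermitian matrices; see Kraus (1936) and Hansen and Tomiyama (2007). That work also relates the condition to inequalities for divided differences. We prove directly the one equivalence that we need. The moment comparison in Appendix A is a classical argument in the style of Karlin et al. (1961).

### 1.3 Organization

Section 2 derives the choice probabilities. Section 3 proves the dichotomy. Section 4 gives the distribution-free guarantee. Section 5 studies pricing, and Section 6 concludes.

## 2. Impatient Customers with a General Outside Option

There are products $\mathcal N=\{1,\ldots,n\}$ and stages $1,\ldots,m$, in which we offer disjoint assortments $(S_1,\ldots,S_m)$. The utility $U_i$ of product $i$ is Gumbel with location $\mu_i$ and scale one, and $v_i=e^{\mu_i}$ is its preference weight. The utility $U_0$ of the outside option is an arbitrary real random variable. The patience level $Y$ satisfies $\mathbb P\{Y\ge k\}=\lambda_k$, where $1=\lambda_1\ge\ldots\ge\lambda_m>0$. All these variables are independent. The customer finds the first stage $k\le Y$ that has a product with utility above $U_0$ and buys the best product in that stage. If there is no such stage, she buys nothing.

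Let $T=e^{-U_0}$, and define
$$f(x)=1-\mathbb E\{e^{-xT}\},\qquad M_j(x)=\mathbb E\{T^je^{-xT}\}=(-1)^{j-1}f^{(j)}(x)\quad (j\ge1,\ x>0).$$
The function $f$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, with $f(0)=0$ and $f(\infty)=1$. It is analytic on $(0,\infty)$. The original model has $f(x)=x/(1+x)$. We write $f[x,y]=(f(y)-f(x))/(y-x)$ and $V(S)=\sum_{i\in S}v_i$.

**Theorem 2.1 (Choice Probabilities)** *Let $x_k=V(S_1)+\ldots+V(S_k)$ and $x_0=0$. A customer buys product $i\in S_k$ with probability $\lambda_k\,v_i\,f[x_{k-1},x_k]$.*

*Proof:* The variables $Z_j=e^{-U_j}$ are independent and exponential with rates $v_j$. Condition on $T$. All products in the first $k-1$ stages have $Z_j>T$ with probability $e^{-Tx_{k-1}}$. Independently, $Z_i$ is both the smallest in stage $k$ and below $T$ with probability $\frac{v_i}{V(S_k)}(1-e^{-TV(S_k)})$. Multiplying these two probabilities by $\lambda_k$ and taking expectations gives the result. ■

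## 3. Unconstrained Assortment Optimization

Product $i$ has revenue $r_i>0$. With $W(S)=\sum_{i\in S}r_iv_i$, the problem is
$$\pi^*=\max_{(S_1,\ldots,S_m)}\ \sum_{k=1}^m\lambda_k\,W(S_k)\,f[x_{k-1},x_k],\tag{Assortment}$$
where an empty stage contributes zero.

Indexing the products so that $r_1\ge\ldots\ge r_n$, a solution is *revenue-ordered* if $S_k=\{j_k+1,\ldots,j_{k+1}\}$ for some $0=j_1\le\ldots\le j_{m+1}\le n$. A solution is *gapless* if its nonempty stages come first. Since $\lambda_k$ is nonincreasing, closing the gaps in a solution never reduces its expected revenue.

For $x>0$ and $y\ge0$ with $y\ne x$, let
$$K(x,y)=-\frac{\partial}{\partial x}f[x,y]=\frac{f(x)+f'(x)(y-x)-f(y)}{(y-x)^2}=\int_0^1(1-t)\,M_2(x+t(y-x))\,dt.\tag{1}$$
Also let $K(x,\infty)=f'(x)$. All these quantities are positive.

We call a pair $(a,b)$ with $0\le a<b\le\infty$ a *window*, and its *order* is $1+\mathbf 1(a>0)+\mathbf 1(b<\infty)$. A window represents the cumulative weights $x_{k-1}$ and $x_{k+1}$ on either side of $x_k$, with $b=\infty$ when stage $k$ is the last one used. Its order is the number of stages needed for this situation to arise. Our condition is
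$$Q_{a,b}(x)=\frac{K(x,b)}{K(x,a)}\ \text{ is nondecreasing on }(a,b)\text{ for every window of order at most }m.\tag{$\mathsf C_m$}$$
No window has order above three, so $\mathsf C_m$ is the same condition for all $m\ge3$.

**Theorem 3.1 (Dichotomy)** *Fix the distribution of $U_0$ and an integer $m\ge1$.*

*(a) If $\mathsf C_m$ holds, then every instance with at most $m$ stages has a revenue-ordered optimal solution. One can be found with $n$ evaluations of $f$ and $O(mn^2)$ arithmetic operations.*

*(b) If $\mathsf C_m$ fails, then there is $d\le\min\{m,3\}$ such that the following hold for instances with $d$ stages and $\lambda_1=\ldots=\lambda_d=1$. Some instance with distinct revenues has no revenue-ordered optimal solution. Finding an optimal solution, given rational weights and revenues, is NP-hard under Turing reductions.*

We prove the two parts in turn and then make the conditions explicit.

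### 3.1 Optimality of Revenue-Ordered Assortments

We use a relaxation in which a product may be divided between stages. Let $\nu_j=v_1+\ldots+v_j$ with $\nu_0=0$. Set $r(t)=r_j$ for $t\in(\nu_{j-1},\nu_j]$ and $R(x)=\int_0^xr(t)\,dt$. For $0=x_0\le x_1\le\ldots\le x_m\le\nu_n$, define
$$F(\boldsymbol x)=\sum_{k=1}^m\lambda_k\,(R(x_k)-R(x_{k-1}))\,f[x_{k-1},x_k],$$
where a term with $x_{k-1}=x_k$ is zero. The $k$-th term lies between zero and $r_1(f(x_k)-f(x_{k-1}))$, so $F$ is continuous and attains its maximum.

We call $\boldsymbol x$ gapless with $\ell$ stages if $x_0<\ldots<x_\ell=\ldots=x_m$. As before, closing gaps does not reduce $F$. If all $x_k$ lie in $\{\nu_0,\ldots,\nu_n\}$, then $F(\boldsymbol x)$ is the expected revenue of a revenue-ordered solution.

**Lemma 3.2 (Fractional Relaxation)** *For every distribution of $U_0$, we have $\pi^*\le\max F$. If $\mathsf C_m$ holds, then $F$ has a gapless maximizer with all entries in $\{\nu_0,\ldots,\nu_n\}$.*

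*Proof:* Take a gapless optimal solution with $\ell$ nonempty stages. Let $z_k=\lambda_kf[x_{k-1},x_k]$ for $k\le\ell$ and $z_{\ell+1}=0$. This sequence is nonincreasing because $f$ is concave. Since $W(S)\le R(V(S))$ for every $S$, summation by parts gives
$$\pi^*=\sum_{k=1}^\ell(z_k-z_{k+1})\,W(S_1\cup\ldots\cup S_k)\le\sum_{k=1}^\ell(z_k-z_{k+1})\,R(x_k)=F(\boldsymbol x).$$

Now assume $\mathsf C_m$. Choose a gapless maximizer of $F$ with the smallest number $\ell$ of stages. Subject to this, choose it with the fewest of $x_1,\ldots,x_\ell$ outside $\{\nu_0,\ldots,\nu_n\}$. Suppose that $x_k\in(\nu_{j-1},\nu_j)$ for some $k\le\ell$.

Let $a=x_{k-1}$. If $k<\ell$, let $b=x_{k+1}$ and $\lambda'=\lambda_{k+1}$. If $k=\ell$, let $b=\infty$ and $\lambda'=0$. We vary $x=x_k$ over
$$I=[\max\{a,\nu_{j-1}\},\ \min\{b,\nu_j\}],$$
moving $x_{\ell+1},\ldots,x_m$ along with it when $k=\ell$. The quantities
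$$D_1=\int_a^x(r(t)-r_j)\,dt,\qquad D_2=\int_x^b(r_j-r(t))\,dt$$
are nonnegative and constant over $I$, where we set $D_2=0$ if $k=\ell$. In the interior of $I$, up to an additive constant,
$$F=\lambda_kD_1f[a,x]-\lambda'D_2f[x,b]+(\lambda_k-\lambda')\,r_jf(x).$$
By (1),
$$\frac{1}{K(x,a)}\,\frac{dF}{dx}=-\lambda_kD_1+\lambda'D_2\,Q_{a,b}(x)+(\lambda_k-\lambda')\,r_j\,Q_{a,\infty}(x).$$

Both windows have order at most $1+\mathbf 1(k>1)+\mathbf 1(k<\ell)\le\ell\le m$, so the right side is nondecreasing. Hence $F$ is quasiconvex on $I$, and an endpoint of $I$ is also optimal. Moving to that endpoint either empties a stage or places $x_k$ in $\{\nu_0,\ldots,\nu_n\}$. After we close any gap, both outcomes contradict the choice of the maximizer. ■

**Proof of Theorem 3.1(a):** Lemma 3.2 shows that a revenue-ordered solution is optimal. As in Theorem 3.3 of Gao et al., its value is $J_1(0)$, where $J_{m+1}=0$ and
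$$J_k(j)=\max_{j\le p\le n}\Big\{\lambda_k\,(R(\nu_p)-R(\nu_j))\,f[\nu_j,\nu_p]+J_{k+1}(p)\Big\}.$$
The first term is zero when $p=j$. The recursion uses only $f(\nu_1),\ldots,f(\nu_n)$ and takes $O(mn^2)$ operations. ■

### 3.2 Computational Complexity

Suppose that $\mathsf C_m$ fails. Then $Q'_{a,b}$ is negative somewhere for a window $(a,b)$ of order $d\le m$. By continuity, we may take $a$ rational and $b$ rational or infinite, without changing the order. Write $Q=Q_{a,b}$, and fix rationals $a<x_-<x_+<b$ with $Q'<0$ on $[x_-,x_+]$. Fix also an integer $\bar\theta>Q(x_-)$. These constants depend only on the distribution of $U_0$.

Define
$$\Phi_\theta(x)=\begin{cases}\theta f[a,x]-f[x,b]&\text{if }b<\infty,\\ \theta f[a,x]+f(x)&\text{if }b=\infty.\end{cases}$$
In both cases,
$$\Phi_\theta'(x)=K(x,a)\,(Q(x)-\theta).\tag{2}$$
Thus we can place the peak of $\Phi_\theta$ anywhere in $[x_-,x_+]$ by choosing $\theta$. The next lemma builds an instance whose objective is $\Phi_\theta$, evaluated at a subset sum. In this subsection, the products are not indexed by revenue.

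**Lemma 3.3 (Encoding a Subset Sum)** *Given positive integers $w_1,\ldots,w_n$ and $\theta\in(0,\bar\theta]$, let*
$$\delta=\frac{x_+-x_-}{\sum_iw_i},\qquad x(S)=x_-+\delta\sum_{i\in S}w_i,\qquad k_0=1+\mathbf 1(a>0).$$
*There is an instance with $d$ stages and all $\lambda_k=1$, consisting of products $1,\ldots,n$ with revenue one and at most three other products, that has the following property. In each gapless optimal solution, none of $1,\ldots,n$ appears before stage $k_0$, and the set $S$ of those in stage $k_0$ maximizes $\Phi_\theta(x(S))$. For rational $\theta$, the instance can be constructed in polynomial time.*

*Proof:* Give product $i$ the weight $\delta w_i$, and add the following products.

| Product | Included | Weight | Revenue |
|---|---|---|---|
| $G$ | if $a>0$ | $a$ | $1+B$ |
| $H$ | always | $v_H=x_--a$ | $1+\epsilon\theta/v_H$ |
| $L$ | if $b<\infty$ | $v_L=b-x_+$ | $1-\epsilon/v_L$ |

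Let $\eta$ be the smallest weight in the instance. If $b=\infty$, set $\epsilon=1$. Otherwise, choose $\epsilon\in(0,v_L)$ with
$$\epsilon\,(\bar\theta/v_H+1/v_L)<f'(b)\,\eta.\tag{3}$$
If $a>0$, let $c=a\min_{x\in[a,2a]}K(x,0)$ and choose $B>(2+\bar\theta/v_H)/(c\eta)$. Fixed positive rational lower bounds on $f'(b)$ and $c$ suffice to choose $\epsilon$ and $B$ in polynomial time.

Let $\phi_i$ be the purchase probability of product $i$, and let $\bar x$ be the total offered weight. Omitting the terms for products that are not in the instance, the expected revenue is
$$B\,\phi_G+f(\bar x)+\epsilon\Big(\theta\,\frac{\phi_H}{v_H}-\frac{\phi_L}{v_L}\Big).\tag{4}$$
The right side of (3) is at most $f(b)<1$. So, in all cases, the sum of the last two terms in (4) varies by at most $2+\bar\theta/v_H$ across solutions. Consider a gapless optimal solution.

First, suppose that $a>0$. If $G$ is alone in stage 1, then $\phi_G=f(a)$. Otherwise,
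$$\phi_G\le a\,f[0,a+\eta]=f(a)-a\int_a^{a+\eta}K(x,0)\,dx\le f(a)-c\eta.$$
By the choice of $B$, product $G$ is alone in stage 1. Thus, whether or not $a>0$, stage $k_0$ begins at cumulative weight $a$.

Second, suppose that $b=\infty$, so that $k_0$ is the last stage. If $H$ is not offered, then adding it to stage $k_0$ increases the last two terms in (4). Hence $H$ is offered there, and the expected revenue is a constant plus $\Phi_\theta(x(S))$.

Third, suppose that $b<\infty$, so that stages $k_0$ and $k_0+1$ remain. The weights of all products add up to $b$. Omitting a product reduces $f(\bar x)$ below $f(b)$ by at least $f'(b)\eta$, so by (3) all products are offered.

Let $x=x_{k_0}$. The ratio $\phi_i/v_i$ is $f[a,x]\ge f[a,b]$ in stage $k_0$ and $f[x,b]\le f[a,b]$ in stage $k_0+1$. Both expressions are strictly decreasing in $x$. Therefore, moving $H$ from the later stage to the earlier one does not reduce $\phi_H$ and strictly reduces $\phi_L$. Moving $L$ from the earlier stage to the later one does not increase $\phi_L$ and strictly increases $\phi_H$. Each move increases (4). So $H$ is in stage $k_0$, $L$ is in stage $k_0+1$, and the expected revenue is a constant plus $\epsilon\,\Phi_\theta(x(S))$.

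In both cases, every $S\subseteq\{1,\ldots,n\}$ arises from a feasible solution of the same form, which completes the proof. ■

We would like to place the peak at the target of a Partition instance, but the required value of $\theta$ is a real number that we may be unable to compute. We let the assortment algorithm find it.

**Proof of Theorem 3.1(b):** Take $n=2$, $(w_1,w_2)=(1,2)$ and $\theta=Q(x_-+\delta)$. By (2), the unique maximizing set in Lemma 3.3 is $\{1\}$. Every optimal solution therefore offers product 1, and offers product 2 later or not at all. There are finitely many solutions, so this remains true after a small perturbation that makes all revenues distinct with $r_2>r_1$. No optimal solution of the perturbed instance is revenue-ordered.

For hardness, we reduce from Partition (Garey and Johnson 1979), with $\sum_iw_i$ even. The question is whether some $S$ has $x(S)=x^*$, where $x^*=(x_-+x_+)/2$. Every $x(S)\ne x^*$ is at distance at least $\delta$ from $x^*$. Let $\theta^*=Q(x^*)\in(0,\bar\theta)$. On $[x_-,x_+]$, we have $Q'\le-q$ and $K_-\le K(\cdot,a)\le K_+$ for positive rational constants $q,K_-,K_+$. Set $c'=qK_-/(2K_+)$.

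Suppose that the answer is yes, and let $\hat x=x(S)$ come from a gapless optimal solution for parameter $\theta$. If $\hat x>x^*$, then
$$0\le\Phi_\theta(\hat x)-\Phi_\theta(x^*)\le\int_{x^*}^{\hat x}K(x,a)\,\big(\theta^*-\theta-q(x-x^*)\big)\,dx.$$
It follows that $\theta^*-\theta\ge c'(\hat x-x^*)\ge c'\delta$. Symmetrically, $\hat x<x^*$ implies $\theta-\theta^*\ge c'\delta$.

Now run bisection on $[0,\bar\theta]$, solving the instance of Lemma 3.3 at each midpoint. If $\hat x=x^*$, answer yes. Otherwise, keep the upper half when $\hat x>x^*$ and the lower half when $\hat x<x^*$. For a yes instance, the interval always contains $\theta^*$, and the query must return $x^*$ once the interval is shorter than $c'\delta$. If it does not, answer no. This procedure makes $O(\log\sum_iw_i)$ queries, each of polynomial size. ■

### 3.3 Checking the Conditions

Let $\varphi=(f')^{-1/2}$ and $\psi=|f''|^{-1/3}$. Both functions are affine in the original model. Differentiation gives
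$$\varphi''=\tfrac14M_1^{-5/2}\,(3M_2^2-2M_1M_3),\qquad\psi''=\tfrac19M_2^{-7/3}\,(4M_3^2-3M_2M_4).\tag{5}$$

**Theorem 3.4 (Explicit Conditions)** *For every distribution of $U_0$, the following hold.*

*(a) Condition $\mathsf C_1$ holds if and only if $x/f(x)$ is concave on $(0,\infty)$.*

*(b) Condition $\mathsf C_2$ implies that $\varphi$ is concave on $(0,\infty)$.*

*(c) Condition $\mathsf C_3$ holds if and only if $\psi$ is concave on $(0,\infty)$.*

*Moreover, $\mathsf C_1$ does not imply $\mathsf C_2$, and $\mathsf C_2$ does not imply $\mathsf C_3$.*

*Proof:* (a) The only window of order one is $(0,\infty)$, and $1/Q_{0,\infty}=(f-xf')/(x^2f')$. The result follows from the identities
$$x^2\Big(\frac1{Q_{0,\infty}}\Big)'=2-\frac{2f}{xf'}-\frac{ff''}{(f')^2}=\frac{f^3}{x(f')^2}\Big(\frac xf\Big)''.$$

(b) For $0<a<x$, the inequality $Q'_{a,\infty}(x)\ge0$ and (1) give
$$\frac{M_2(x)}{M_1(x)}\le-\frac{\partial}{\partial x}\log K(x,a)=\frac{\int_0^1(1-t)^2M_3(x+t(a-x))\,dt}{\int_0^1(1-t)M_2(x+t(a-x))\,dt}.$$
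As $a\uparrow x$, the right side tends to $2M_3(x)/(3M_2(x))$. By (5), $\varphi''(x)\le0$.

(c) Fix $x>0$, and let $L$ be the tangent line to $\psi$ at $x$. By (1), we have $\partial K/\partial x=(2K-M_2(x))/(y-x)$. Hence
$$\frac{\partial}{\partial x}\log\big(\psi(x)^2K(x,y)\big)=\frac1{y-x}\left\{\frac{2L(y)}{\psi(x)}-\frac1{\psi(x)^3K(x,y)}\right\}.\tag{6}$$
If $L(y)>0$, then direct integration gives
$$\int_0^1(1-t)\,L(x+t(y-x))^{-3}\,dt=\frac1{2\psi(x)^2L(y)}.$$
In that case, the expression in braces in (6) has the sign of
$$K(x,y)-\frac1{2\psi(x)^2L(y)}=\int_0^1(1-t)\,\big(\psi^{-3}-L^{-3}\big)(x+t(y-x))\,dt.$$

If $\psi$ is concave, then $0<\psi\le L$ on $(0,\infty)$. So (6) is nonnegative for $y>x$ and nonpositive for $0<y<x$. Subtracting shows that $Q_{a,b}$ is nondecreasing whenever $0<a<b<\infty$. The remaining windows follow by taking limits, since $K(x,a)\to K(x,0)$ as $a\downarrow0$ and $bK(x,b)\to K(x,\infty)$ as $b\to\infty$.

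If $\psi$ is not concave, then choose $x$ with $\psi''(x)>0$. For $0<a<x<b$ close enough to $x$, we have $0<L<\psi$ on $[a,b]\setminus\{x\}$. Now (6) is negative at $y=b$ and positive at $y=a$, so $Q'_{a,b}(x)<0$.

Appendix B gives examples for the last statement. ■

The following tests, proved in Appendix A, cover the usual families of distributions.

**Proposition 3.5 (Dispersed and Concentrated Thresholds)**

*(a) If $T$ has a log-convex density on $(0,\infty)$, then $\mathsf C_3$ holds.*

*(b) If $T$ is constant or has a log-concave density, then $\varphi$ is convex.*

*(c) If $\mathbb E\{e^{U_0}\}<\infty$, then $\mathsf C_1$ fails.*

If $U_0$ is Gumbel with scale $\sigma$, then the density of $T$ is proportional to $t^{1/\sigma-1}\exp(-\kappa t^{1/\sigma})$ for some $\kappa>0$. This density is log-convex for $\sigma\ge1$ and log-concave for $\sigma\le1$. Also, $\mathbb E\{e^{U_0}\}<\infty$ for $\sigma<1$. Thus any reduction in the scale of the outside option makes the original problem NP-hard, whereas any increase preserves the optimality of revenue-ordered solutions.

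A logistic threshold with scale $\sigma$ has the same transition. The density of $T$ is then proportional to $t^{1/\sigma-1}(1+\kappa t^{1/\sigma})^{-2}$, so part (a) applies for $\sigma\ge1$ and part (c) applies for $\sigma<1$. Part (c) also covers every normal threshold and every threshold that is bounded above.

## 4. Performance Guarantee for Revenue-Ordered Assortments

The dynamic program of Section 3.1 remains useful on the hard side of the dichotomy. Let
$$\zeta=\max_{y>0}\,(1+1/y)(1-e^{-y}).$$
The maximum is attained at the positive root $y^*=1.793\ldots$ of $e^y=1+y+y^2$. Therefore $1/\zeta=1-y^*/(1+y^*)^2=0.770\ldots$.

**Theorem 4.1 (77% Approximation for Every Outside Option)** *For every distribution of $U_0$ and every instance, some revenue-ordered solution has expected revenue at least $\pi^*/\zeta$. The constant cannot be improved, even with $U_0=0$ and one stage.*

*Proof:* Let $E$ be a standard exponential random variable, independent of $T$. Replacing $T$ by $TE$ replaces $f$ by
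$$\tilde f(x)=\mathbb E\Big\{\frac{xT}{1+xT}\Big\}.$$
The density of $TE$ is a mixture of exponential densities, so it is log-convex by Hölder's inequality. Hence $\tilde f$ satisfies $\mathsf C_3$. Also, the inequalities $\frac y{1+y}\le1-e^{-y}\le\zeta\frac y{1+y}$ give $\tilde f\le f\le\zeta\tilde f$.

For a gapless $\boldsymbol x$ with $\ell$ stages, let $g_k=\lambda_k(R(x_k)-R(x_{k-1}))/(x_k-x_{k-1})$ for $k\le\ell$, and let $g_{\ell+1}=0$. This sequence is nonincreasing, and
$$F(\boldsymbol x)=\sum_{k=1}^\ell(g_k-g_{k+1})\,f(x_k).$$
So the relaxation $\tilde F$ associated with $\tilde f$ satisfies $\tilde F\le F\le\zeta\tilde F$ on gapless vectors. Let $\tilde{\boldsymbol x}$ be the maximizer of $\tilde F$ provided by Lemma 3.2. Then
$$\pi^*\le\max F\le\zeta\,\tilde F(\tilde{\boldsymbol x})\le\zeta\,F(\tilde{\boldsymbol x}),$$
and $F(\tilde{\boldsymbol x})$ is the expected revenue of a revenue-ordered solution.

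For sharpness, take $f(x)=1-e^{-x}$ and $m=1$. Use three products with revenues $(1+1/\epsilon,\,1+\epsilon,\,1)$ and weights $(\epsilon,\,1/\epsilon,\,y^*)$. As $\epsilon\downarrow0$, the expected revenues of $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$ all tend to one, whereas that of $\{1,3\}$ tends to $\zeta$. ■

## 5. Joint Pricing and Assortment Optimization

We now choose prices as well as assortments. At price $p_i\in\mathbb R$, product $i$ has revenue $p_i$ and weight $v_i=e^{\alpha_i-\beta p_i}$. By rescaling prices, we take $\beta=1$.

Throughout this section, we assume that $\mathbb E\{\max\{-U_0,0\}\}<\infty$. Since $f(x)\le\mathbb E\{\min\{xT,1\}\}$, this assumption gives $\int_0^1f(x)\,dx/x<\infty$. It follows that $f(x)\log(1/x)\le2\int_x^{\sqrt x}f(y)\,dy/y\to0$ as $x\downarrow0$.

Let $A=\sum_{i\in\mathcal N}e^{\alpha_i}$ and $A_k=\sum_{i\in S_k}e^{\alpha_i}$. By Jensen's inequality, the average price in a nonempty stage satisfies
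$$\sum_{i\in S_k}\frac{v_i}{V(S_k)}\,p_i\le\log\frac{A_k}{V(S_k)},\tag{7}$$
with equality when its prices are equal. Therefore, the best expected revenue from offering everything in the first stage is
$$\pi_1(A)=\max_{x>0}\,f(x)\log(A/x).$$
This maximum is positive and attained. For a maximizer $x$, we call $p=\log(A/x)>0$ an *optimal single-stage price*. The first-order condition gives $p=f(x)/(xf'(x))$.

Let $\Gamma$ be the infimum, over all instances with any numbers of products and stages, of the ratio between $\pi_1(A)$ and the optimal value of the joint problem. It depends only on the distribution of $U_0$. Define
$$\chi(c)=c+\exp\Big(2\int_0^1\log(1-ct)\,dt\Big),\qquad\gamma^*=\frac1{\max_{c\in[0,1]}\chi(c)}.$$

**Theorem 5.1 (Single-Stage Pricing Guarantee)** *Suppose that $\mathbb E\{\max\{-U_0,0\}\}<\infty$.*

*(a) If $\varphi$ is convex, then $\Gamma\ge\gamma^*$.*

*(b) If $U_0$ is Gumbel with scale one, then $\Gamma=\gamma^*$.*

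*(c) If $\varphi$ is concave and $U_0$ is not Gumbel with scale one, then $\Gamma<\gamma^*$.*

Part (b) identifies $\gamma^*$ with the sharp constant behind Theorem 4.4 of Gao et al. Numerically, $\gamma^*\approx0.8781$, but our proofs do not use this value. We need two lemmas.

**Revenue from Many Stages:**

We use the purchase probability as the variable. For $u\in(0,1)$, let
$$X(u)=f^{-1}(u),\qquad\rho(u)=\sqrt{f'(X(u))},\qquad\bar X(u)=u\exp\Big(-\frac2u\int_0^u\log\rho(t)\,dt\Big).$$
The function $\rho$ is analytic and strictly decreasing, with $\rho(1^-)=0$ and $X(u)=\int_0^u\rho^{-2}$. The integral defining $\bar X$ is finite, because $\rho^2\le1/X$ and, by Fubini's theorem,
$$\int_0^u\log\frac{X(u)}{X(t)}\,dt=\int_0^{X(u)}\frac{f(y)}y\,dy<\infty.\tag{8}$$

We have $\rho'(f(x))=-\varphi'(x)$. Hence $\rho$ is concave when $\varphi$ is convex, and convex when $\varphi$ is concave. Moreover, $\rho$ is affine exactly when $f(x)=x/(v_0+x)$ for some $v_0>0$. By the uniqueness of Laplace transforms, this happens exactly when $U_0$ is Gumbel with scale one.

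**Lemma 5.2 (Value of Many Stages)** *Over all instances with a given $A$, the supremum of the optimal value of the joint problem is*
$$\pi_\infty(A)=\sup_{u\in(0,1)}u\log(A/\bar X(u)).$$
*Consequently, $\Gamma=\inf_{A>0}\pi_1(A)/\pi_\infty(A)$.*

*Proof:* Take any solution with positive expected revenue. Delete its empty stages and its stages with nonpositive average price, and set all $\lambda_k$ to one. Since $f$ is concave, the purchase probabilities in the remaining stages do not fall, so neither does the expected revenue.

Let $u_k=f(x_k)$, $\Delta_k=u_k-u_{k-1}$ and $u=\sum_k\Delta_k$. Note that $V(S_k)/\Delta_k$ is the average of $\rho^{-2}$ over $[u_{k-1},u_k]$. By (7), and then by Jensen's inequality applied to each sum, the expected revenue is at most
$$\sum_k\Delta_k\log\frac{A_k}{\Delta_k}+\sum_k\Delta_k\log\frac{\Delta_k}{V(S_k)}\le u\log\frac Au+2\int_0^u\log\rho=u\log\frac A{\bar X(u)}.$$

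Conversely, fix $u$. Take $n$ products with $e^{\alpha_i}=A/n$, and offer one per stage with all $\lambda_k=1$. Choose the prices so that $x_k=X(ku/n)$. The weight in stage $k$ is then at most $(u/n)\,\rho(ku/n)^{-2}$. So the expected revenue is at least $\sum_k\frac un\log(A\rho(ku/n)^2/u)$. Since $\log\rho$ is monotone and integrable, this sum converges to $u\log(A/\bar X(u))$. ■

**Comparison with a Gumbel Outside Option:**

For $s\in(0,1)$ and $x=X(s)$, let $L$ be the affine function with
$$L(s)=\rho(s),\qquad\frac{L(0)}{L(s)}=\frac{f(x)}{xf'(x)}>1.\tag{9}$$
It is decreasing, and $\int_0^sL^{-2}=s/(L(0)L(s))=x=\int_0^s\rho^{-2}$.

**Lemma 5.3 (Affine Comparison)**

*(a) If $\rho$ is concave, then every $u\in[s,1)$ satisfies $L(u)>0$ and $\int_0^u\log\rho\le\int_0^u\log L$.*

*(b) If $\rho$ is strictly convex, then every $u\ge s$ with $L(u)>0$ satisfies $u<1$ and $\int_0^u\log\rho>\int_0^u\log L$.*

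*Proof:* Since $L^{-2}$ and $\rho^{-2}$ have equal integrals over $(0,s)$, there is $t_0\in(0,s)$ with $L(t_0)=\rho(t_0)$. Call this common value $z_0$. The function $g(z)=2\log z+z_0^2/z^2$ is strictly decreasing on $(0,z_0]$ and strictly increasing on $[z_0,\infty)$.

If $\rho$ is concave, then $z_0\le\rho\le L$ on $(0,t_0)$ and $L\le\rho\le z_0$ on $(t_0,s)$. Thus $g(\rho)\le g(L)$ on $(0,s)$. Integrating and cancelling the equal terms gives $\int_0^s\log\rho\le\int_0^s\log L$. Part (a) follows because $0<\rho\le L$ on $[s,1)$.

If $\rho$ is strictly convex, then $z_0<L<\rho$ on $(0,t_0)$ and $\rho<L<z_0$ on $(t_0,s)$. The same argument gives $\int_0^s\log\rho>\int_0^s\log L$. On $(s,1)$, the difference $\rho-L$ is positive and increasing. In particular, $L(1)<\rho(1^-)=0$, and part (b) follows. ■

**Proof of Theorem 5.1:** We first record bounds on $\chi$. Jensen's inequality gives $\chi(c)\le c+(1-c/2)^2=1+c^2/4$. Also, $\chi(1)=1+e^{-2}$, and $\chi'(c)\to-\infty$ as $c\uparrow1$. So a maximizer $c^*$ lies in $[2/e,1)$, and $1<1/\gamma^*\le5/4$. Furthermore,
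$$p^*:=\frac1{1-c^*\gamma^*}=1+\frac{c^*}{\chi(c^*)-c^*}\ge1+\frac{c^*}{(1-c^*/2)^2}\ge1+\frac{2e}{(e-1)^2}>e.$$

Suppose that $s=\gamma^*u$ and that the function in (9) is $L(t)=L(0)(1-ct/u)$ with $c\in(0,1)$. Direct integration gives
$$X(s)=\frac u{L(0)^2\,(1/\gamma^*-c)},\qquad u\exp\Big(-\frac2u\int_0^u\log L\Big)=\frac u{L(0)^2\,(\chi(c)-c)}.\tag{10}$$

*Part (a).* Fix $u\in(0,1)$ and let $s=\gamma^*u$. By Lemma 5.3(a), we have $c<1$, and $\bar X(u)$ is at least the second quantity in (10). Since $\chi(c)\le1/\gamma^*$, we obtain $X(s)\le\bar X(u)$. Thus
$$\pi_1(A)\ge s\log(A/X(s))\ge\gamma^*u\log(A/\bar X(u)).$$
Taking the supremum over $u$ gives $\Gamma\ge\gamma^*$.

*Parts (b) and (c).* In part (b), $\rho$ is affine. In part (c), it is convex, analytic and not affine, hence strictly convex. We distinguish two cases.

**Case 1: Some optimal single-stage price, for some $A$, is at most $p^*$.** We claim that $p^*$ itself is optimal for some $A$. Let $\Xi(A)=\pi_1(A)A^{-1/p^*}$. The function $\pi_1$ is convex in $\log A$, with slopes in $[0,1]$. So $\Xi$ is continuous and tends to zero as $A\to\infty$. If $p$ is optimal for $A$, then keeping the same $x$ gives
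$$\Xi(Ae^t)\ge\Xi(A)\,(1+t/p)\,e^{-t/p^*}\quad\text{for all }t.\tag{11}$$
If $p<p^*$ is optimal for $A_0$, then (11) shows that $\Xi$ attains its maximum over $[A_0,\infty)$ at an interior point. At that point, (11) for small $t$ of both signs forces the optimal price to equal $p^*$. This proves the claim.

Take such an $A$. Let $x=Ae^{-p^*}$, $s=f(x)$ and $u=s/\gamma^*$. By (9) and the first-order condition, $L(0)/L(s)=p^*$, so $L(t)=L(0)(1-c^*t/u)$. The two quantities in (10) are therefore equal. In part (c), Lemma 5.3(b) gives $u<1$ and $\bar X(u)<X(s)$. Hence
$$\pi_\infty(A)>u\log(A/x)=\pi_1(A)/\gamma^*,$$
and $\Gamma<\gamma^*$.

In part (b), Case 1 always applies, because the first-order condition gives $p=1+x/v_0\le1+A/v_0$, which is below $p^*$ for small $A$. Here $L=\rho$, so $u=c^*<1$ and $\bar X(u)=X(s)$. We obtain $\Gamma\le\gamma^*$, and part (a) gives equality.

**Case 2: All optimal single-stage prices, for all $A$, exceed $p^*$.** Let $\underline p\ge p^*$ be their infimum. Fix $A$, a maximizer $x$, its price $p$ and $s=f(x)$. Let $h(t)=\log(x/X(t))$, and let $\bar h$ be the average of $h$ over $(0,s)$.

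We first show that $\bar h\ge\underline p$. For $\tau>0$, let $(y_j,s_j,p_j)$ be an optimal weight, purchase probability and price for $Ae^{-j\tau}$, starting from $(y_0,s_0,p_0)=(x,s,p)$. The numbers $s_j$ are subgradients of $\pi_1$ with respect to $\log A$, so they are nonincreasing in $j$. They tend to zero because $y_j\le Ae^{-j\tau}$.

The optimality of $y_{j+1}$ gives $s_{j+1}p_{j+1}\ge s_j(p_j-\tau)$. Also, $p_{j+1}=p_j-\tau+\log(y_j/y_{j+1})$. Hence
$$\int_{y_{j+1}}^{y_j}\frac{f(y)}y\,dy\ge s_{j+1}\log\frac{y_j}{y_{j+1}}\ge(s_j-s_{j+1})(\underline p-\tau).$$
Summing over $j$, using (8) and letting $\tau\downarrow0$ yields $\bar h\ge\underline p$.

Next, $|h'|=e^h/(x\rho^2)$, so $A\rho^2/s=e^{p+h}/(s|h'|)$. Taking $u=s$ in Lemma 5.2, we get
$$\pi_\infty(A)\ge s\,(p+\bar h)-\int_0^s\log(s|h'|).$$
Since $h$ decreases from $\infty$ to $0$, Jensen's inequality gives
$$\frac1s\int_0^s\log(s|h'|)-1=\frac1s\int_0^s\log\big(s|h'|\,e^{-h/\bar h}\big)\le\log\int_0^s|h'|\,e^{-h/\bar h}=\log\bar h.$$
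Using $\pi_1(A)=sp$ and $\bar h\ge\underline p>1$, we conclude that
$$\frac{\pi_\infty(A)}{\pi_1(A)}\ge1+\frac{\bar h-1-\log\bar h}p\ge1+\frac{\underline p-1-\log\underline p}p.$$
Choose $A$ and $x$ so that $p$ approaches $\underline p$. Since $\underline p>e$,
$$\frac1\Gamma\ge2-\frac{1+\log\underline p}{\underline p}\ge2-\frac2e>\frac54\ge\frac1{\gamma^*}.\qquad■$$

**Characterization of the Original Model:**

**Corollary 5.4 (Uniqueness of the Gumbel Outside Option)** *Suppose that $\mathbb E\{\max\{-U_0,0\}\}<\infty$. The following two properties both hold if and only if $U_0$ is Gumbel with scale one.*

*(i) Every instance of the Assortment problem with at most two stages has a revenue-ordered optimal solution.*

*(ii) In every instance of the joint problem, offering all products in the first stage at optimal prices obtains at least a fraction $\gamma^*$ of the optimal expected revenue.*

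*Proof:* By Theorem 3.1(b), property (i) implies $\mathsf C_2$. So $\varphi$ is concave by Theorem 3.4(b). Property (ii) and Theorem 5.1(c) then force $U_0$ to be Gumbel with scale one. Conversely, for this distribution $\psi$ is affine, so (i) follows from Theorems 3.1(a) and 3.4(c). Property (ii) is Theorem 5.1(b). ■

## 6. Conclusions

The distribution of the minimum acceptable utility determines whether the revenue-ordered structure of Gao et al. holds, and whenever that structure fails, the problem is NP-hard. The loss from using revenue-ordered solutions anyway is below 23%.

Several questions remain. Our reduction is from Partition, so it does not decide whether the problem is strongly NP-hard when the number of stages is part of the input. Theorem 5.1 does not cover distributions for which $(f')^{-1/2}$ is neither convex nor concave. Finally, we have kept patience independent of the threshold. If demanding customers also tend to be more patient, then each stage has its own function $f$, and our conditions would have to compare these functions across stages.

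## Appendix A: Proof of Proposition 3.5

Suppose that $T$ has a log-convex or log-concave density. Fix $x>0$ and $j\in\{1,2\}$, and let $g(t)$ be this density multiplied by $e^{-xt}$. Its moments are $M_i=M_i(x)$.

Let $g_0(t)=Ce^{-\kappa t}$, where $\kappa=(j+1)M_j/M_{j+1}$ and $C$ is chosen to match the $j$-th moment of $g$. Then $g_0$ also matches the $(j+1)$-st moment, and
$$\int_0^\infty t^{j+2}g_0(t)\,dt=\frac{(j+2)M_{j+1}^2}{(j+1)M_j}.$$

Set $D=g-g_0$ in the log-convex case and $D=g_0-g$ in the log-concave case. Since $\log g_0$ is affine, the set $\{D<0\}$ is an interval. There are three possibilities.

- If the interval is empty, then $\int t^jD=0$ gives $D=0$ almost everywhere.
- If it has endpoints $t_1$ and $\infty$, then $t^j(t_1-t)D$ is nonnegative and has integral zero. Again, $D=0$ almost everywhere.
- If it has finite endpoints $t_1$ and $t_2$, then $t^j(t-t_1)(t-t_2)D\ge0$. Integrating gives $\int t^{j+2}D\ge0$.

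Thus $(j+1)M_jM_{j+2}\ge(j+2)M_{j+1}^2$ in the log-convex case, and the reverse inequality holds in the log-concave case. By (5) and Theorem 3.4(c), taking $j=2$ gives part (a). Taking $j=1$ gives part (b) for densities. For constant $T$, the function $\varphi(x)=T^{-1/2}e^{xT/2}$ is convex.

For part (c), suppose that $\mathsf C_1$ holds. Then
$$\frac x{f(x)}-x=\frac{\mathbb E\{xe^{-xT}\}}{f(x)}$$
is positive and concave on $(0,\infty)$, hence nondecreasing. But $xe^{-xT}\le1/T=e^{U_0}$, so this function tends to zero as $x\to\infty$ by dominated convergence. This is a contradiction. ■

## Appendix B: Separating the Conditions for One, Two and Three Stages

Let $T$ have a density proportional to $\sum_jd_je^{-s_jt}$, where some coefficients may be negative. Up to a positive constant,
$$K(x,y)=\sum_j\frac{d_j}{(x+s_j)^2(y+s_j)},$$
with the factor $y+s_j$ omitted when $y=\infty$. For $a<x<b$, let
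$$\omega_j=\frac{d_j}{(x+s_j)^3(a+s_j)(b+s_j)},\qquad\Omega=\sum_{i<j}\omega_i\omega_j(s_i-s_j)^2.$$
The numerator of $Q'_{a,b}(x)$ in the quotient rule is
$$2\sum_{i,j}\omega_i\omega_j\,(a+s_i)(b+s_j)(s_i-s_j)=2(b-a)\,\Omega.$$
When $b=\infty$, the same formulas hold with the factors $b+s_j$ and $b-a$ omitted. So $Q'_{a,b}(x)$ always has the sign of $\Omega$.

**Hardness First Appears with Two Stages:** Take the positive density proportional to $4e^{-t}-4e^{-2t}+7e^{-3t}$. Here
$$\Omega=4\omega_1\omega_3\Big(1-\frac{|\omega_2|}{4\omega_3}-\frac{|\omega_2|}{4\omega_1}\Big).$$
For the window $(0,\infty)$, we have $|\omega_2|/\omega_3\le\frac47(\frac32)^4$ and $|\omega_2|/\omega_1\le1$. The expression in parentheses is then at least $1-\frac{81}{112}-\frac14>0$, so $\mathsf C_1$ holds. For $a=0$ and $0<x<b$ with $b\downarrow0$, the ratio $|\omega_2|/(4\omega_3)$ tends to $\frac17(\frac32)^5=\frac{243}{224}>1$. So $\mathsf C_2$ fails.

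**Hardness First Appears with Three Stages:** Take the positive density proportional to
$$10^{-3}e^{-t/1000}+10e^{-t}-e^{-2t}+10^6e^{-1000t}.$$
Let $\omega=|\omega_3|$, and note that $\omega_2\ge10\omega$. We have
$$\Omega=-\omega_2\omega+\omega_1(0.999^2\omega_2-1.999^2\omega)+\omega_4(999^2\omega_2-998^2\omega)+999.999^2\,\omega_1\omega_4.$$
It follows that
$$\omega_2\Big(-\omega+\frac{\omega_1}2+\frac{10^6\omega_4}2\Big)\le\Omega\le\omega_2\,(-\omega+\omega_1+10^6\omega_4)+10^6\omega_1\omega_4.$$

If $a=0$, then $\omega_1/\omega\ge10^{-3}\cdot2000=2$. If $b=\infty$, then $10^6\omega_4/\omega\ge10^{12}(2/1000)^4=16$. In both cases $\Omega\ge0$, so $\mathsf C_2$ holds.

At $a=x=b=1$, both $\omega_1/\omega$ and $10^6\omega_4/\omega$ are at most $0.243$. Thus $\Omega\le-\omega_2\omega/2+\omega^2/16<0$. By continuity, $\Omega<0$ for $a<x<b$ close to one, so $\mathsf C_3$ fails. ■
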